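# Comparison Analysis of Policy Iteration: Deeper Look-ahead Can Be Arbitrarily Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI), policy iteration (PI), optimistic PI, and multi-step look-ahead PI are compared on deterministic undiscounted control problems, starting from the value function of a common admissible policy. First, all pointwise orderings between finite runs of these schemes that hold on every problem are determined. Every other ordering fails by an unbounded factor on linear-quadratic (LQ) problems with linear policies. Next, for every depth $n\ge2$, every $k$, and every $\varepsilon\in(0,1)$, a multi-input LQ problem of dimension polynomial in $n$, $k$, and $1/\varepsilon$ is constructed. On it, one iteration of ordinary PI leaves at most a fraction $\varepsilon$ of the initial error, while $k$ iterations with $n$-step look-ahead leave at least $1-\varepsilon$. Finally, for any set of depths, a scalar problem with discontinuous dynamics and cost is constructed on which those depths are optimal after one iteration and all other depths converge arbitrarily slowly.

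## I. Introduction

This study asks how far the comparison between policy iteration (PI) and value iteration (VI) can be extended. Heydari [1, Theorem 4] shows that, from a common admissible start, each iterate of PI lies below the corresponding iterate of VI. He regards this result as probably very conservative, and he expects multi-step look-ahead PI (MLPI) to be faster again than PI. One would therefore hope for a hierarchy of comparison theorems, ordered by the depth of the look-ahead or by the effort spent on policy evaluation.

There is no such hierarchy. Theorem 1 gives a necessary and sufficient condition for one finite run to lie below another on every problem. Sufficiency follows from the usual monotonicity argument. The contribution is necessity, which already holds within linear-quadratic (LQ) problems. Theorems 2 and 3 show that the successful sequences of look-ahead depths can be prescribed at will, provided that a successful sequence remains so when extended. This is done to any accuracy and up to any finite total depth with LQ problems. It is done exactly, and for all sequences at once, with the discontinuous problems allowed in [1].

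The known positive results include the comparison of optimistic PI with VI for discounted problems [2], discounted bounds for MLPI that improve with the depth [3], and undiscounted error bounds for PI [4]. The closest negative results are individual examples of non-monotonicity. Van der Wal and van Nunen [5] showed that more evaluation steps need not give better iterates; see also [6, Sec. 6.5]. A longer horizon can give a worse receding-horizon controller [7], [8], [9, Theorem B.6], even for a linear system [7]. To our knowledge, these works neither classify the valid comparisons nor give a reversal that lasts for arbitrarily many iterations. The exponential lower bounds of [10], [11] address a different question, the worst case of a single algorithm.

Two ideas are borrowed. The timers below adapt the familiar chain along which PI advances one state per iteration; see [12, Sec. 3] and the deceleration lanes of [10]. Section V uses the fact that many projections onto slowly turning lines rotate a vector with almost no loss of length, which is known from quantum measurement [13].

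## II. Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^d,\quad u_k\in\mathcal U,$$
with $f(0,0)=0$ and cost $\sum_{k\ge0}U(x_k,u_k)$. The utility $U$ is nonnegative, vanishes at $(0,0)$, and is positive when $u\ne0$. As in [1], continuity is not required and $\mathcal U$ may be discrete. The cost of a feedback policy $h$ is $V_h$, and the optimal cost is $V^*$. The domain of interest $\Omega$ is compact and connected and contains the origin.

**Definition 1.** A policy $h$ is *admissible* if it drives every state of $\Omega$ to the origin asymptotically and $V_h$ is bounded on $\Omega$ by a continuous function vanishing at the origin.

A *problem* includes an admissible initial policy $h^0$, and every scheme starts from $V^0=V_{h^0}$. All problems constructed below have $U(x,0)>0$ for $x\neq0$, so they satisfy Assumptions 1 and 2 of [1].

**Definition 2.** An *LQ problem* has $f=Ax+Bu$ with unconstrained $u$, utility $U=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, a stabilizing linear $h^0$, and the closed unit ball as $\Omega$.

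On an LQ problem, VI is the Riccati recursion and PI is Hewer's Newton iteration [14].

## III. Iterative Solution Schemes

Define, on the whole state space,
$$(T_hV)(x)=U(x,h(x))+V\big(f(x,h(x))\big),\qquad (TV)(x)=\inf_{u\in\mathcal U}\big[U(x,u)+V(f(x,u))\big].$$
An application of $T_h$ is a *backup*, and $h$ is *greedy* for $V$ if $T_hV=TV$.

**Assumption 1.** Greedy policies exist for the functions encountered, and are selected by a fixed rule depending only on the function.

In all runs constructed below, the greedy policies exist and are unique.

A *step of order* $m\in\{1,2,\dots,\infty\}$ selects the greedy policy $h$ for $V$ and replaces $V$ by $T_h^mV$. For $m=\infty$ it replaces $V$ by $V_h$, and is called an *evaluation*. A *schedule* is a nonempty finite sequence of orders $\sigma=(\sigma_1,\dots,\sigma_{|\sigma|})$, and its result is $V^\sigma$. "At time $t$" means after $t$ steps. The errors are
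$$e_0=\sup_\Omega\,(V^0-V^*),\qquad e(\sigma)=\sup_\Omega\,(V^\sigma-V^*).$$

VI uses order 1, and $1^t$ denotes $t$ of its steps. PI uses order $\infty$, and optimistic PI uses the orders in between.

An iteration of MLPI with depth $n$ minimizes, at each state, the $n$-step cost with terminal cost $V$. It keeps the first control and evaluates the resulting policy. This policy is greedy for $T^{n-1}V$ [3], so the iteration is the schedule $(1,\dots,1,\infty)$ of length $n$. In [1] the minimization is written over feedback laws rather than control sequences. This makes no difference in our examples, where minimizing trajectories never revisit a nonzero state.

A *depth sequence* $\nu=(n_1,\dots,n_k)$ denotes $k\ge1$ such iterations. It is a schedule of length $|\nu|=n_1+\dots+n_k$, with evaluations in the steps
$$t_l=n_1+\dots+n_l,\qquad 1\le l\le k.$$
We put $t_0=0$. Every sequence counts as a prefix of itself.

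## IV. Comparison between Arbitrary Schedules

Two questions are considered in this section. For which schedules is $V^\sigma\le V^\tau$ guaranteed? When it is not guaranteed, can $e(\sigma)$ at least be bounded by a multiple of $e(\tau)$? Four lemmas are needed. The first is the standard argument behind [1, Theorem 4] and [2].

**Lemma 1.** *Let $V\ge0$ satisfy $TV\le V$, and let $h$ be greedy for $V$. Then*
$$V\ge TV=T_hV\ge T_h^2V\ge\dots\ge V_h\ge V^*,$$
*and the result $W$ of a step of any order satisfies $TW\le W$. Moreover, $j$ steps of any orders applied to $V$ give a function not greater than $T^jV$.*

*Proof:* Since $T_h$ is monotone and $T_hV\le V$, the functions $T_h^mV$ decrease with $m$. They dominate $T_h^m0$, which tends to $V_h$. Also $TW\le T_hW\le W$. The last assertion follows by induction from $W\le TV$ and the monotonicity of $T$. ∎

Since $TV^0\le T_{h^0}V^0=V^0$, the lemma applies throughout every run.

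The LQ examples are built on finite rooted forests. Each node $z$ carries a state $x_z$ in $\mathbb R$ or $\mathbb R^2$, and roots are scalar. A node may have a scalar control $v_z$ with *weight* $a_z>0$. The next state of a child $z'$ of $z$ is $F_{z'}x_z+b_{z'}v_z$, and the next state of a root is zero. The running cost is $\sum_z a_zv_z^2$, so the optimal cost is zero. Children are pictured below their parents. Three kinds of scalar node will be used.

- A *plain node* has no control and passes its state to its child.
- A *gate* passes $x-v$ to its main child and $v$ to its side child. Either child may be absent.
- A *stop* is a gate without a side child at which the initial policy is $v=x$.

The initial policy is $v=0$ at every node that is not a stop.

All iterates have the form $\sum_zx_z^\top E_zx_z$. We call $E_z$ the *label* of $z$. Indeed, for a function of this form, the greedy control $v_z=\kappa_zx_z$ is the unique minimizer of
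$$G_z(x,v)=a_zv^2+\sum_{z'\text{ child of }z}(F_{z'}x+b_{z'}v)^\top E_{z'}(F_{z'}x+b_{z'}v).\tag{1}$$
Each backup then replaces $x^\top E_zx$ by $G_z(x,\kappa_zx)$, using the current labels of the children and the gain fixed at the start of the step. At a gate of weight $a$, the gain and the backup are
$$\theta=\frac{E_{\rm main}}{E_{\rm main}+a+E_{\rm side}},\qquad E\leftarrow(1-\theta)^2E_{\rm main}+\theta^2(a+E_{\rm side}),\tag{2}$$
where an absent child has label zero.

A label depends only on the subtree below its node, and by Lemma 1 it never increases. An evaluation is equivalent to any number of backups exceeding the height of the forest.

**Lemma 2.** *Suppose every root has initial label 1, and let $0<\delta<1$. There is an LQ problem of the same dimension with $e_0=1$ such that, for every schedule $\sigma$,*
$$\rho(\sigma)\le e(\sigma)\le\max\{\rho(\sigma),\delta\},$$
*where $\rho(\sigma)$ is the largest root label after $\sigma$.*

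*Proof:* Rescale the coordinates of the nodes other than roots so that their initial labels have norm at most $\delta$. This bound persists. The error is the norm of the block diagonal matrix of labels, which gives the inequalities.

It remains to put the cost in the form of Definition 2. Write the dynamics as $x^+=Fx+Bv$ and the running cost as $v^\top Dv$. The matrix $F$ is nilpotent, so $\Pi=\sum_{j\ge0}(F^j)^\top F^j$ satisfies $\Pi-F^\top\Pi F=I$. Add $\gamma\big(x^\top\Pi x-(x^+)^\top\Pi x^+\big)$ to the running cost. It becomes $x^\top Qx+u^\top Ru$, where
$$R=D-\gamma B^\top\Pi B,\qquad u=v-\gamma R^{-1}B^\top\Pi Fx,\qquad Q=\gamma I-\gamma^2F^\top\Pi BR^{-1}B^\top\Pi F.$$
Both $Q$ and $R$ are positive definite for small $\gamma>0$, and the dynamics are linear in $(x,u)$.

The added terms telescope along every trajectory tending to zero. These include all trajectories of finite cost, and those of the initial and greedy policies, whose closed-loop matrices are nilpotent. Hence $V^*$ and all iterates increase by the same function $\gamma x^\top\Pi x$. The greedy choices and the errors are unchanged. ∎

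From now on, some weights depend on a parameter $M$. The notation $o(1)$ refers to $M\to\infty$ with the shape of the forest and the schedule fixed. A run consists of a bounded number of backups, so such errors may be added over the run.

**Definition 3.** A *timer* with length $L$, weight $w$, and gaps $r_1,\dots,r_L\ge0$ is a path. From the bottom up it consists of a stop $y_1$, then $r_1$ plain nodes, a stop $y_2$, then $r_2$ plain nodes, and so on. The stop $y_j$ has weight $wM^{L-j}$. Gaps are zero unless specified. The timer is *running* if its top label is $(1+o(1))w$, and *expired* if all its labels are zero. A timer of length zero is empty and counts as expired.

**Lemma 3.** *Under a schedule $\sigma$, a timer has the following properties.*

*(a) It is running at all times $t<L$.*

*(b) If $\sigma_j>r_j$ for all $j\le L$, it is expired from time $L$ on.*

*(c) If $\sigma_s\le r_s$ for some $s\le L$, it is running at time $L$.*

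*(d) If $\sigma_s+\dots+\sigma_t\le r_s$ for some $s\le\min\{L,t\}$, it is running at time $t$.*

*Proof:* Number the nodes from the bottom. The initial label of a node is the weight of the nearest stop at or below it. We show by induction that at time $t$ the labels vanish up to some position $g_t$, and all other labels are $1+o(1)$ times their initial values. Initially $g_0=0$.

In step $t$, a stop at position at most $g_{t-1}+1$ has $\theta=0$ and acts as a plain node. Any higher stop sees a child label that is $(1+o(1))M$ times its own weight, so $\theta=1-o(1)$. By (2) and monotonicity, its label stays within a factor $1-o(1)$ of its weight throughout the step. At all other nodes, a backup copies the label from below. The zero region therefore grows by one position per backup, until it reaches the top or lies just below one of these higher stops. This completes the induction.

A stop joins the zero region in step $t$ only if it is at position $g_{t-1}+1$. Thus $y_j$ cannot join before step $j$, which gives (a). Under the condition of (b), step $j$ clears $y_j$ and the whole gap above it. Under the condition of (d), the top of gap $s$ has not been reached at time $t$. Taking $t=s$ gives (c) when $s=L$. When $s<L$, it shows that $y_{s+1}$ cannot join before step $s+2$, so $y_L$ cannot join before step $L+1$. ∎

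Thus no amount of evaluation makes a timer expire early, but too little evaluation in a chosen step makes it expire late.

Call a node *locked* in a step if it passes its control $v$ to the top of a timer of weight $M$ that is running at the start of the step.

**Lemma 4.** *Suppose a node is locked in a step, and the labels of its other children are bounded as $M\to\infty$. Then each backup of the node in that step differs by $O(1/M)$ from the backup with $v=0$.*

*Proof:* Let $E=(1+o(1))M$ be the top label of the timer. The form (1) is $(a+E)v^2$ plus a positive semidefinite form with bounded coefficients. Hence $\kappa=O(1/(a+E))$ and $(a+E)|\kappa|^2=O(1/M)$. Labels do not increase during the step, so the estimate holds for each backup. ∎

The comparisons can now be classified. If $\sigma$ and $\tau$ first differ at an index $s\le\min\{|\sigma|,|\tau|\}$, put
$$K=(\tau_s-\sigma_s)_++\sum_{t>s}\tau_t,$$
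where $(\infty-m)_+=\infty$ and $(m-\infty)_+=0$ for finite $m$.

**Theorem 1.** *Let $\sigma$ and $\tau$ be schedules, and let $N=|\sigma|$.*

*(a) If $\tau$ is a prefix of $\sigma$, or if they first differ at $s$ and $N-s\ge K$, then $V^\sigma\le V^\tau$ on every problem satisfying Assumption 1.*

*(b) In every other case, for each $\varepsilon\in(0,1)$ there is an LQ problem with*
$$e_0=1,\qquad e(\tau)\le\varepsilon,\qquad e(\sigma)\ge5^{-N}.$$

*Proof:* (a) The prefix case is Lemma 1. Otherwise $K$ is finite. Let $W$ be the iterate of $\sigma$ at time $s$. Both schedules use the same policy in step $s$. By Lemma 1 and $T_h\ge T$, the iterate of $\tau$ at time $s$ is at least $T^{(\tau_s-\sigma_s)_+}W$. Therefore
$$V^\tau\ge T^KW\ge T^{N-s}W\ge V^\sigma.$$

(b) By Lemma 2, it suffices to find a tree whose root label starts at 1, is $o(1)$ after $\tau$, and is at least $4^{-N}-o(1)$ after $\sigma$. If $\sigma$ is a proper prefix of $\tau$, a timer of length $N+1$ and weight 1 does this. Otherwise $K>N-s$, and there are two cases.

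- Case A: $\tau_s>\sigma_s$. Put $p_s=\sigma_s$ and $\mathcal I=\{s+1,\dots,N\}$.
- Case B: $\tau_s<\sigma_s$. Put $p_s=1$ and $\mathcal I=\{s,\dots,N\}$.

Put $p_t=p_s+t-s$ for $t\ge s$. Form a path $z_1,\dots,z_{p_N+1}$ from the bottom up, ending at the root. The node $z_1$ is the top of a timer of length $s$ and weight 1.

For $i\in\mathcal I$, the node $z_{p_i+1}$ is a gate of weight $a_i=4^{s-i}$, called gate $i$. Its main child is $z_{p_i}$, and its side child is the top of a timer of length $i-1$ and weight $M$. In Case B, for $i>s$, this timer has the gap $r_s=\tau_s$. The other nodes of the path are plain. All labels on the path start at 1.

*The run of $\sigma$.* We claim that at time $t\in\{s,\dots,N\}$ the label of $z_{p_t+1}$ is at least $4^{s-t-1}-o(1)$. In Case A with $t=s$, this label is the label of $z_1$ at time $s-1$, which is $1-o(1)$.

For $t\in\mathcal I$, the main child of gate $t$ has label at least $a_t-o(1)$ at time $t-1$. This follows from the induction hypothesis if $t>s$, and from Lemma 3(a) if $t=s$. The timer of the gate is expired at that time by Lemma 3(b). So (2) gives $\theta\ge\frac12-o(1)$ and a new label of at least $a_t/4-o(1)$. This proves the claim, and $t=N$ gives the bound at the root.

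*The run of $\tau$.* Put $q_s=p_s+(\tau_s-\sigma_s)_+$ and $q_t=q_{t-1}+\tau_t$. Then $q_t\ge p_t+1$ in Case A, and $q_t\ge p_t$ in Case B. We claim that at time $t\ge s$ every $z_j$ with $j\le q_t$ has label $o(1)$.

The label of $z_1$ vanishes after the first backup of step $s$. This settles $t=s$ in Case B. Consider any remaining step $t$ and any gate $i$.

- If $i>t$, the gate is locked by Lemma 3(a).
- If $i=t$ in Case B, it is locked by Lemma 3(c).
- In all other cases $t>s$ and $p_i\le q_{t-1}$. The main child then has label $o(1)$, and so does the gate from the first backup on.

By Lemma 4, each backup therefore extends the region of $o(1)$ labels by at least one node. This proves the claim. Since $q_{|\tau|}=p_s+K\ge p_N+1$, the final root label is $o(1)$. ∎

For example, $N$ iterations of PI are guaranteed to match $i$ iterations of a finite order $m$ exactly when $N\ge1+(i-1)m$. The case $m=1$ is [1, Theorem 4], so not even one iteration can be saved in that theorem. If $\tau$ has an evaluation at or after the first difference, then $K=\infty$. Hence no number of iterations of MLPI with depth $n\ge2$ is guaranteed to match a single iteration of PI.

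## V. Analysis of Multi-step Look-ahead Policy Iteration

The lower bound in Theorem 1 decays with the length of the run. For MLPI this loss can be removed, and all depth sequences can be treated on one problem.

Call a set $S$ of depth sequences *closed under extension* if every depth sequence with a prefix in $S$ belongs to $S$. By Lemma 1, the sequences that reach a given accuracy on a given problem form such a set. This section shows that no other restriction holds in general.

### A. Linear-quadratic problems

**Lemma 5.** *Let $\nu=(n_1,\dots,n_k)$ satisfy $|\nu|\le N$, and let $\varepsilon\in(0,1)$. There is a tree with $O(N^4/\varepsilon)$ nodes and initial root label 1 whose root label is*

- *at least $1-\varepsilon$ after $\nu$;*
- *at most $\varepsilon$ after every depth sequence $\mu$ with $|\mu|\le N$ that is not a prefix of $\nu$.*

*Proof:* Put
$$J=\lceil3N/\varepsilon\rceil,\qquad\varphi=\frac{\pi}{2J},\qquad c=\cos^{2J}\varphi,\qquad b_j=(-\sin j\varphi,\ \cos j\varphi)^\top.$$
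Then $c^k\ge1-kJ\varphi^2>1-\varepsilon$.

*Construction.* From the bottom up, the main path consists of a stop of weight 1, a chain $C_0$, block 1, a chain $C_1$, and so on, ending with block $k$ and a chain $C_k$. Each chain has $N$ scalar nodes without controls.

Block $l$ has $J$ nodes $z_1,\dots,z_J$ with states in $\mathbb R^2$, numbered from the top. They are connected as follows.

- The bottom node of $C_l$ passes $(x,0)^\top$ to $z_1$. All other chain nodes are plain.
- The node $z_j$ has a control of weight $1/M$ and forms $x+b_jv$. For $j<J$ it passes this vector to $z_{j+1}$.
- The node $z_J$ passes the first coordinate of this vector to the top of $C_{l-1}$. It passes the second to a timer of length $N+1$ and weight $c^{l-1}$, called the *sink*.
- Each $z_j$ also passes $v$ to its own timer, called its *lock*. The lock has length $t_l-1$, weight $M$, and gaps $r_{t_i}=N$ for $1\le i<l$.

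There are $kJ$ locks with $O(N^2)$ nodes each, which gives the size bound. Initially the chains have label 1, and block $l$ has labels $\operatorname{diag}(1,c^{l-1})$. Labels on the main path are therefore bounded. By Lemma 3(a), all sinks are running up to time $N$.

*The run of $\nu$.* By Lemma 3(a,b), block $l$ is locked in all steps before $t_l$, and its locks are expired at time $t_l-1$. We claim that at time $t_l$, up to $o(1)$, the chains $C_l,\dots,C_k$ have label $c^l$ and each block $i>l$ has labels $\operatorname{diag}(c^l,c^{i-1})$. This holds for $l=0$.

Assume it for $l-1$. Fewer than $N$ backups occur between times $t_{l-1}$ and $t_l-1$. The top of $C_{l-1}$ therefore keeps its label up to $o(1)$. By Lemma 4, so do all nodes above it on the main path. At the start of step $t_l$, the form (1) at the node $z_j$ of block $l$ is thus
$$c^{l-1}|x+b_jv|^2$$
up to $o(1)$ in its coefficients. The greedy gain tends to $-b_j^\top$. In the limit, $z_j$ projects its state orthogonally onto the line spanned by $(\cos j\varphi,\sin j\varphi)^\top$.

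These $J$ projections take $(1,0)^\top$ to $(0,\cos^J\varphi)^\top$, which enters the sink. The controls in the block cost $O(1/M)$, and the expired locks cost nothing. The evaluated cost of the state $(1,0)^\top$ at $z_1$ is therefore $c\cdot c^{l-1}+o(1)$. All higher blocks are locked, so the evaluation carries this value to the root. This proves the claim, and the final root label is $c^k+o(1)$.

*The run of $\mu$.* Suppose $\mu$ shares exactly its first $j$ iterations with $\nu$, where $0\le j\le k$. Its next iteration evaluates in a step $t$ with $t_j<t\le N$, and $t\ne t_{j+1}$ if $j<k$. Define an index $i$ as follows.

- If $j=k$ or $t<t_{j+1}$, put $i=j$. All blocks above block $i$ are locked in step $t$ by Lemma 3(a).
- If $j<k$ and $t>t_{j+1}$, put $i=j+1$. The steps $t_i,\dots,t-1$ of $\mu$ have order 1, while each lock in a higher block has the gap $r_{t_i}=N$. These blocks are locked in step $t$ by Lemma 3(d).

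If $i=0$, all blocks are locked and the bottom stop has label zero after the first backup. The evaluation then gives the root label $o(1)$.

If $i\ge1$, then $t\ge t_i+1$, and the schedules $\mu$ and $\nu$ agree through step $t_i-1$. The locks of block $i$ are therefore expired at time $t-2$. Since $b_1$ and $b_2$ span $\mathbb R^2$, the controls at $z_1$ and $z_2$ can cancel any unit state at $z_1$ in two transitions, at cost $O(1/M)$. What remains lies in expired locks.

By Lemma 1, the iterate at time $t$ is at most $T^2$ applied to the iterate at time $t-2$. So the label of $z_1$ at time $t$ is $O(1/M)$. The higher blocks are locked and step $t$ is an evaluation, so the root label is again $o(1)$. It cannot increase afterwards.

There are finitely many sequences $\mu$, so one sufficiently large $M$ serves for all of them. ∎

In other words, block $l$ misleads the greedy policy in step $t_l$, which is exactly when $\nu$ evaluates it. The block then turns almost the entire state toward a part of the system whose policy improves only after the run has ended.

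**Theorem 2.** *Let $S$ be closed under extension, $N\ge1$, and $\varepsilon\in(0,1)$. There is an LQ problem with $e_0=1$ such that every depth sequence $\nu$ with $|\nu|\le N$ satisfies*
$$e(\nu)\le\varepsilon\quad\text{if }\nu\in S,\qquad e(\nu)\ge1-\varepsilon\quad\text{if }\nu\notin S.$$
*Moreover, for any $n,k\ge1$ there is an LQ problem of dimension $O(n^4k^4/\varepsilon)$ with $e_0=1$ on which $k$ iterations of depth $n$ leave an error of at least $1-\varepsilon$, while one iteration of any other depth up to $nk$ leaves at most $\varepsilon$.*

*Proof:* Take the forest of the trees of Lemma 5 for all $\nu\notin S$ with $|\nu|\le N$. Add an isolated stop of weight 1, so that the forest is nonempty. A sequence in $S$ is not a prefix of any sequence outside $S$. It therefore reduces every root label to at most $\varepsilon$. A sequence outside $S$ leaves at least $1-\varepsilon$ at the root of its own tree. Now apply Lemma 2 with $\delta=\varepsilon$.

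For the second assertion, use only the tree for $\nu=(n,\dots,n)$ with $N=nk$. ∎

These problems have many inputs and widely separated weights, and they depend on $N$ and $\varepsilon$. The theorem is thus consistent with the eventual quadratic convergence of PI on each fixed LQ problem [14].

### B. Exact termination in nonlinear problems

In the full class of [1], the restriction to a finite total depth can be dropped, and a small error can be replaced by exact optimality.

The building block is a finite acyclic graph with a cost-free terminal node. Each control $u\in\{0,1,2\}$ selects an outgoing edge. Control 0 always has cost zero, so the optimal cost is zero. The value of an iterate at a node is again called its label.

**Lemma 6.** *Let $\nu=(n_1,\dots,n_k)$, $N=|\nu|$, $w>0$, and $0<\eta<\frac12$. There is such a graph, with initial labels at most $w$, for which:*

*(a) some label is at least $(1-\eta)w$ after $\nu$;*

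*(b) all labels vanish after any depth sequence that is not a prefix of $\nu$;*

*(c) all labels vanish after $N+1$ steps of VI.*

*The greedy policies in these runs are unique.*

*Proof:* The nodes are the pairs $(l,p)$ with *line* $1\le l\le k+1$ and *position* $1\le p\le N+1$. Control 0 leads to $(l,p-1)$, where position 0 is the terminal. Let $P_0$ be the terminal, and let $P_i=(i,t_i)$ for $1\le i\le k$. Choose numbers
$$w=\beta_0>\dots>\beta_{k-1}>\alpha_0>\dots>\alpha_k=(1-\eta)w.$$
Call the $\alpha_i$ *low* and the $\beta_i$ *high*. There are two kinds of *exit* of index $i$, both leading to $P_i$.

- The low exit is control 1 at position $t_i+1$, with cost $\alpha_i$.
- The high exit is control 2 at position $t_i+2$, with cost $\beta_i$.

A line $l\le k$ has the low exits $0\le i\le l-2$ and the high exits $0\le i\le l-1$. Line $k+1$ has the low exits $0\le i\le k$ and no high exits. Every control not yet assigned leads to the terminal at cost $2w$, and is never greedy. Exits lead to earlier lines or to the terminal, so the graph is acyclic. The initial policy takes all exits of index 0 and uses control 0 elsewhere.

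For $0\le j\le k$ and $t\ge t_j$, let $\mathcal P(j,t)$ be the following description of the labels. Statements about positions beyond $N+1$ are void.

1. Every positive label is the cost of an exit on the same line, at or below that position.
2. Lines $1,\dots,j$ are zero.
3. If $j<k$, line $j+1$ is zero up to position $t+1$ and high above it.
4. Lines $j+2,\dots,k$ are zero up to position $t$, low at $t+1$, and high above it.
5. Line $k+1$ is zero up to position $t$ and low above it.

The initial labels satisfy $\mathcal P(0,0)$.

Assume $\mathcal P(j,t)$ and consider the greedy policy. Control 0 has value at most $w$. An exit whose destination has a positive label has value at least $2(1-\eta)w>w$. So an exit can be chosen only if its destination has label zero and its cost is less than the label one position below it. Ties are excluded by property 1, because the exit costs on a line are distinct.

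If $t_i\le t$, the label below a low exit of index $i$ is zero, and the label below a high exit of index $i$ is zero or low. Neither exit is chosen. If $t_i>t$, properties 3 and 4 show that $P_i$ has label zero only when $i=j+1$ and $t=t_{j+1}-1$. Call $(j,t)$ *critical* if $j<k$ and $t=t_{j+1}-1$.

If $(j,t)$ is not critical, the greedy policy uses control 0 everywhere. A step of order 1 then shifts the labels up and gives $\mathcal P(j,t+1)$. An evaluation makes all labels zero.

If $(j,t)$ is critical, the label below a low exit of index $j+1$ is low. By property 1 it equals some $\alpha_i$ with $i\le j$. Likewise, the label below a high exit of index $j+1$ is some $\beta_i$ with $i\le j$. Hence exactly the exits of index $j+1$ are chosen. They lie at positions $t+2$ and $t+3$. There are two possible steps.

- A step of order 1 puts labels of the same types at these positions as a shift would, and gives $\mathcal P(j,t+1)$.
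- An evaluation gives $\mathcal P(j+1,t+1)$. Indeed, lines up to $j+1$ have no chosen exit. Line $j+2$, if it is at most $k$, has only the high one. Lines $j+3,\dots,k$ have both, and line $k+1$ has only the low one.

Every evaluation of $\nu$ starts from a critical pair, so $\nu$ ends with $\mathcal P(k,N)$. The label of $(k+1,N+1)$ is then low, which gives (a). A depth sequence that is not a prefix of $\nu$ has a first iteration that differs from $\nu$ or goes beyond it. That iteration evaluates from a noncritical pair, which gives (b). Finally, VI gives $\mathcal P(0,t)$ at time $t$, which proves (c). ∎

**Theorem 3.** *Let $S$ be closed under extension, let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ tend to zero, and let $0<\eta<\frac12$. There is a scalar problem with $\mathcal U=\{0,1,2\}$, $\Omega=[-1,1]$, and possibly discontinuous $f$ and $U$, such that*
$$V^\nu=V^*\qquad\text{for every }\nu\in S,$$
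$$(1-\eta)\,\varepsilon_{|\nu|}\le e(\nu)\le e\big(1^{|\nu|}\big)\le\varepsilon_{|\nu|}\qquad\text{for every depth sequence }\nu\notin S.$$

*Proof:* For each $\nu\notin S$, take the graph of Lemma 6 with $w=\varepsilon_{|\nu|}$. There are finitely many $\nu$ with each value of $|\nu|$. List the nonterminal nodes as $z_1,z_2,\dots$, graph by graph in order of $|\nu|$, so that every edge leads to a later node or to a terminal.

Assign to $z_r$ the set $X_r=\{x:2^{-r}<|x|\le2^{1-r}\}$. Let $x\in X_r$, and let the edge selected by $u$ at $z_r$ have cost $a$. Put $f(x,u)=2^{1-r'}$ if this edge leads to $z_{r'}$, and $f(x,u)=0$ if it leads to a terminal. Put
$$U(x,u)=|x|-f(x,u)+a,$$
and let $h^0(x)$ be the initial control at $z_r$. At all other states put $f=0$, $U=|x|+u$, and $h^0=0$.

For $x\neq0$ we have $0\le f(x,u)<|x|$. Thus $U>0$ away from the origin and $\Omega$ is invariant. Every trajectory reaches the origin in finitely many transitions. The terms $|x|-f$ telescope, so $V^*(x)=|x|$. Each iterate equals $|x|$ plus the label of $z_r$ on $X_r$, and equals $|x|$ elsewhere.

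The initial labels are bounded and tend to zero as $r$ grows. So $V^0$ is bounded on $\Omega$ and tends to zero at the origin. It therefore has a continuous upper bound vanishing there, and $h^0$ is admissible.

A sequence in $S$ is not a prefix of any sequence outside $S$, so it solves every graph by Lemma 6(b). For $\nu\notin S$, Lemma 6(a) gives the first inequality and Lemma 1 gives the second. By Lemma 6(c), after $t$ steps of VI only graphs built for sequences of total depth at least $t$ have nonzero labels. These labels are at most $\varepsilon_t$, which gives the third inequality. ∎

Together with Lemma 1, this shows that the sets $\{\nu:V^\nu=V^*\}$ arising from problems are exactly the sets closed under extension.

In particular, let $\mathcal D$ be any set of positive integers, and let $S$ consist of the sequences whose first depth lies in $\mathcal D$. MLPI with a fixed depth $n\in\mathcal D$ is then optimal after one iteration. With a fixed depth $n\notin\mathcal D$, its error after $i$ iterations is at least $(1-\eta)\varepsilon_{ni}$, however slowly $\varepsilon_t$ decays. For $\mathcal D=\{1\}$, ordinary PI finishes at once, while every deeper look-ahead retains at least a fraction $1-\eta$ of the error of VI with the same number of minimizations.

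## VI. Conclusions

The pointwise orderings that hold on every problem between finite runs of VI, PI, optimistic PI, and MLPI from a common admissible start were determined. Every other ordering was shown to fail by an unbounded factor on LQ problems. The successful sequences of look-ahead depths were shown to be arbitrary apart from closure under extension. This holds approximately and up to any finite total depth for LQ problems, and exactly when discontinuous problems are allowed. A guarantee that deeper look-ahead is faster on a given problem therefore requires hypotheses beyond linear dynamics, positive definite quadratic cost, and a stabilizing linear initial policy.
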